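# Minimax Rates for Extremal Quantile Treatment Effects of Heavy-Tailed Distributions under a Rough Propensity Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Extremal quantile treatment effects (QTEs) compare two potential outcomes at levels beyond the observed data. Existing estimators, including the location-invariant one of Yu et al., weight the largest observations by an estimated propensity score, under conditions that make the error in this score harmless. We determine what is possible without such conditions. Let the covariates have dimension $r$, let the propensity score and the conditional tail probabilities have smoothness $s$ and $t$, and let $\rho>0$ be the second-order exponent of the tails. We show that the classical rate exponent $\rho/(1+2\rho)$ is attainable if $s+t>r\rho/(1+2\rho)$, and unattainable if the inequality is reversed. For $t\le s$ and an $s$-smooth covariate density, we find the minimax rate on both sides of this threshold. We also solve the problem under proportional tails, where the rate is different and the QTE can be polynomially harder to estimate than the extreme value index. The lower bounds are matched up to constants by location-invariant estimators.

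## 1 Introduction

A treatment may matter most through its effect on rare and large outcomes. Let $D\in\{0,1\}$ be the treatment, let $Y(0),Y(1)$ be the potential outcomes with quantile functions $q_0,q_1$, and let $X$ be an $r$-dimensional covariate. From $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$, we wish to estimate the *extremal QTE*

$$\Delta(1-\tau_n)=q_1(1-\tau_n)-q_0(1-\tau_n),\qquad n\tau_n=O(1).$$

Under unconfoundedness, quantiles are identified through the propensity score $\pi(x)=\mathbb P(D=1\mid X=x)$. Firpo [7] used this at fixed levels, and Zhang [18] at levels moving into the tail. Deuber et al. [3] extrapolated beyond the data with a weighted Hill estimator of the extreme value index (EVI). Yu et al. [17] obtained location invariance from a weighted Fraga estimator and a difference extrapolation. Miao et al. [11] and Carl et al. [2] have since treated general domains of attraction.

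These works give limit laws in regimes where estimating $\pi$ does not affect the rate. Yu et al. ask for $s\ge4r$ derivatives of $\pi$, and assume in addition that a remainder containing its estimation error is negligible. Carl et al. require the largest error in $\widehat\pi(X_i)$ to be $o_p(k^{-1/2})$, where $k$ is the number of tail observations. We ask how far such conditions can be weakened, and which rate is best when they fail.

The answer involves $L_n=\log(1/\tau_n)$ and three exponents:

$$\theta_0=\frac{\rho}{1+2\rho},\qquad 
\theta_1=\frac{2(s+t)}{r+2(s+t)+(s+t)/\rho},\qquad 
\theta_2=\frac{2(s+t)}{r+2(s+t)+t/\rho}.$$

For $t\le s$ and an $s$-smooth covariate density, the minimax rates are as follows.

| Model | EVI | Extremal QTE, relative to the tail scale |
|---|---|---|
| Marginal tail condition | $n^{-\theta_0}+n^{-\theta_1}$ | $L_n(n^{-\theta_0}+n^{-\theta_1})$ |
| Proportional tails | $n^{-\theta_0}$ | $L_nn^{-\theta_0}+n^{-\theta_2}$ |

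Two lines of earlier work are closest. Without confounding, the exponent $\theta_0$ is due to Hall and Welsh [8]; see also Drees [4, 5] and, for quantiles, Novak [12]. Without extrapolation, Robins et al. [14, 15] found the exponent $\min\{1/2,\,2(s+t)/(r+2s+2t)\}$ for a mean with data missing at random. Both QTE exponents above tend to theirs as $\rho\to\infty$. We borrow the random perturbations of [1, 14], the truncated higher-order expansions of [9, 15], and the series inversion of a Gram matrix used in [10].

Our contributions are the following. First, under a marginal tail condition, we find the smoothness threshold and the rate below it. The lower bound hides a change of the EVI by confounding each layer of the tail at its own spatial resolution. Second, under proportional tails, we separate the EVI from the QTE. The estimator there uses a different tail threshold for each resolution. To our knowledge, neither $\theta_1$ nor $\theta_2$ has appeared before.

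Section 2 states the assumptions. Sections 3 and 4 treat the two models, Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

Fix $r\ge1$, $s>0$, $t\ge0$, $\rho>0$, $0<\gamma_-<\gamma_+$, $0<c\le1/4$ and $K\ge2$. Put $a=s/r$ and $b=t/r$. We write $\|\cdot\|_{C^s}$ for the Hölder norm on $[0,1]^r$, based on derivatives up to order $\lceil s\rceil-1$. The norm $\|\cdot\|_{C^0}$ is the supremum norm on bounded measurable functions. The symbols $\lesssim$, $\asymp$ and $O_p$ are uniform over the distributions satisfying the assumptions in force.

### 2.1 Extreme Value Theory

Let $S_j(y)=\mathbb P(Y(j)>y)$. We use a uniform second-order condition of Hall–Welsh type, closed under location shifts.

**Assumption 1.** For $j\in\{0,1\}$, $S_j$ is continuous, and there are $\gamma_j\in[\gamma_-,\gamma_+]$, $\sigma_j>0$ and $u_j\in\mathbb R$ such that

$$\left|\frac{q_j(1-p)-u_j}{\sigma_jp^{-\gamma_j}}-1\right|\le Kp^\rho,\qquad 0<p\le 1/2.$$

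Here $\gamma_j$ is the EVI. Our $\rho$ is positive, so its sign is opposite to the convention in [17].

### 2.2 Quantile Treatment Effect

The dependence of the tail on the covariates is described by

$$\lambda_{j,y}(x)=\mathbb P(Y(j)>y\mid X=x)/S_j(y).$$

**Assumption 2.** We have $(Y(0),Y(1))\perp D\mid X$ and $c\le\pi\le1-c$. The covariate has a density $f$ on $[0,1]^r$ with $c\le f\le1/c$.

**Assumption 3.** We have $\|\pi\|_{C^s}\le K$ and $\|\lambda_{j,y}\|_{C^t}\le K$ for all $j$ and $y$.

Assumption 3 is a uniform counterpart of Assumption 2(ii)–(iii) in [17]. For $t=0$ it asks only that $\lambda_{j,y}$ be bounded. Some upper bounds need one more condition.

**Assumption 4.** We have $t\le s$ and $\|f\|_{C^s}\le K$.

The density $f$ is unknown in all upper bounds. All lower bounds hold already for $f\equiv1$ and $u_0=u_1=0$.

**Definition 1.** The *EVI loss* is $\max_j|\widehat\gamma_j-\gamma_j|$. The *QTE loss* is $|\widehat\Delta-\Delta(1-\tau_n)|/\omega_n$, where $\omega_n=\max_j\sigma_j\tau_n^{-\gamma_j}$. An estimator *attains* $e_n$ if its loss is $O_p(e_n)$. We call $e_n$ a *lower bound* if, for some $\epsilon>0$,

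$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{\mathbb P}\ \mathbb P(\text{loss}\ge\epsilon e_n)>0.$$

The scale $\omega_n$ is a location-invariant version of the normalisation in [3, 17]. Throughout, a rate for the QTE is asserted for those $\tau_n=O(1/n)$ for which it tends to zero.

**Definition 2.** A *$k$-tail estimator* is a function of $(X_i,D_i)_{i\le n}$ and of the indices and values of the $k$ largest outcomes in each arm.

## 3 Extremal QTE under a Marginal Tail Condition

We first construct a location-invariant estimator and then show that its rate cannot be improved.

### 3.1 Definition of the Estimator

Take disjoint subsamples $I_1,I_2,I_3$ of size $n'=\lfloor n/3\rfloor$. Fix an arm $j$, and set $\pi_1=\pi$, $\pi_0=1-\pi$ and $g=\pi_jf$. In place of $1/\widehat\pi_j$ we use signed weight functions computed from $(X_i,D_i)_{i\in I_1}$. They are constructed in the proofs of the next two lemmas.

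**Lemma 1.** *Under Assumptions 2 and 3, there is a weight $W$ with $\mathbb E\|W\|_2^2\lesssim1$ such that, whenever $\|\lambda\|_{C^t}\le K$,*

$$\mathbb E\Big(\int W\lambda g-\int\lambda f\Big)^2\lesssim\frac{\log^2n}{n}+\Big(\frac{\log^3n}{n}\Big)^{2(a+b)}.$$

**Lemma 2.** *Let Assumptions 2–4 hold. Put $d=2^r$, fix $\epsilon\in(0,1)$, and let the integer $N\ge0$ satisfy $d^N\le n^{1-\epsilon}$. There are weights $W_0,\dots,W_N$ with the following properties for every bounded $\nu$. Expectations are conditional on a pilot subsample, and the bounds hold on a pilot event whose probability tends to one uniformly.*

1. $\mathbb E\|W_l\|_2^2\lesssim d^l$ *and* $\operatorname{Var}\int W_l\nu\lesssim d^l\|\nu\|_\infty^2/n$.
2. $|\mathbb E\int W_l\nu|\lesssim(nd^l)^{-a}\|\nu\|_\infty$ *for* $l\ge1$.
3. $\big|\sum_{l\le N}\mathbb E\int W_l\nu-\int\nu/\pi_j\big|\lesssim\{(nd^N)^{-a-b}+n^{-1}\}\|\nu\|_{C^t}$.

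Let $k=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, and $k'=\lfloor k/10\rfloor$. If $\kappa<2(a+b)$, take $W$ from Lemma 1. Otherwise take $W=\sum_{l\le N}W_l$, where $N$ is the largest integer with $nd^N\le\max\{n,(nk)^{1/(1+2a+2b)}\}$.

Let $y_1<y_2<y_3$ be the $3k'$-th, $2k'$-th and $k'$-th largest outcomes of arm $j$ in $I_2$. We estimate their levels $p_i=S_j(y_i)$ by

$$\widehat p_i=\widehat S_j(y_i),\qquad \widehat S_j(y)=\frac1{n'}\sum_{e\in I_3}W(X_e)\mathbf 1\{D_e=j,\ Y_e>y\}.\tag{1}$$

In the manner of Pickands [13], define

$$\widehat\gamma_j=\operatorname*{argmin}_{\gamma\in[\gamma_-,\gamma_+]}\Big|\Gamma(\gamma)-\log\frac{y_3-y_2}{y_2-y_1}\Big|,\qquad 
\Gamma(\gamma)=\log\frac{\widehat p_3^{-\gamma}-\widehat p_2^{-\gamma}}{\widehat p_2^{-\gamma}-\widehat p_1^{-\gamma}}.\tag{2}$$

The difference extrapolation of [17], applied at the estimated levels, gives

$$\widehat Q_j=y_1+(y_3-y_1)\frac{(\widehat p_1/\tau_n)^{\widehat\gamma_j}-1}{(\widehat p_1/\widehat p_3)^{\widehat\gamma_j}-1},\qquad\widehat\Delta=\widehat Q_1-\widehat Q_0.\tag{3}$$

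We return the default values $\widehat\gamma_j=\gamma_-$ and $\widehat\Delta=0$ if, in either arm, $I_2$ contains fewer than $3k'$ of the $k$ largest outcomes or $\widehat p_1>\widehat p_2>\widehat p_3>0$ fails.

These are $k$-tail estimators. A common shift of the outcomes moves the $y_i$ and leaves the $\widehat p_i$ fixed, so they are exactly location invariant.

### 3.2 Asymptotic Properties and Lower Bounds

The following lemma reduces the analysis to the estimated levels. An error common to the three levels is not amplified by the extrapolation.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $e_n,e_n'\to0$ with $e_n\gtrsim(k/n)^\rho$. Suppose that in each arm*

$$\widehat p_i/p_i=A\,(1+O_p(e_n)),\quad i=1,2,3,\qquad A=1+O_p(e_n').$$

*Then (2) attains $e_n$ and (3) attains $L_ne_n+e_n'$.*

Our first theorem describes how much can be learned from $k$ tail observations. Set

$$\delta_n(k)=k^{-1/2}+(nk)^{-(s+t)/(r+2s+2t)}.$$

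**Theorem 1.** *Let Assumptions 1–3 hold and $k=\lfloor n^\kappa\rfloor$, $0<\kappa<1$.*

1. *Among $k$-tail estimators, $\delta_n(k)$ is a lower bound for the EVI and $L_n\delta_n(k)$ is a lower bound for the QTE. This remains true when both potential outcomes are exactly Pareto.*
2. *If $\kappa<2(s+t)/r$, or if Assumption 4 holds, then (2) and (3) attain $e_n$ and $L_ne_n$, where $e_n=\delta_n(k)+(k/n)^\rho$.*

Thus no $k$-tail estimator of the EVI is uniformly $\sqrt k$-consistent when $\kappa>2(s+t)/r$. The next theorem covers all estimators.

**Theorem 2.** *Let Assumptions 1–3 hold and $\theta=\min\{\theta_0,\theta_1\}$.*

1. *The sequences $n^{-\theta}$ and $L_nn^{-\theta}$ are lower bounds for the EVI and the QTE.*
2. *If $s+t>r\theta_0$, or if Assumption 4 holds, they are attained by (2) and (3) with $\kappa=1-\theta/\rho$.*

*Moreover, $\theta_1<\theta_0$ if and only if $s+t<r\theta_0$.*

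**Remark 1.** The threshold $s+t=r\theta_0$ holds without Assumption 4 and is always below $r/2$, compared with $s\ge4r$ in [17]. The condition of [2], combined with the best uniform regression rate $(n/\log n)^{-s/(2s+r)}$, permits $k\asymp n^{2\theta_0}$ when $s>r\rho$. Theorem 2 lowers this requirement by the factor $1+2\rho$ even for $t=0$, and shows that no further reduction is possible.

**Remark 2.** Yu et al. normalise by $\sqrt{k_0}$ for an auxiliary threshold $k_0$. When their second-order function has order $x^{-\rho}$, their conditions force $\sqrt{k_0}=o(n^{2\gamma_j\theta_0/(1+2\gamma_j)})$. Their Student model $H_1$ has $\gamma_j=1/3$ and $\rho=2/3$. There, the exponent they can guarantee is at most $4/35$, whereas (3) has exponent $2/7$ under every shift.

**Remark 3.** Remark 2 of [17] proposes taking fewer tail observations to make the remainder negligible. Below the smoothness threshold, optimality calls for more. By Theorem 1, a rate-optimal $k$-tail estimator needs $\kappa\ge1-\theta_1/\rho>2\theta_0$, which is polynomially more observations than the classical choice $k\asymp n^{2\theta_0}$.

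## 4 Extremal QTE under Proportional Tails

In models $H_1$ and $H_2$ of [17], the covariate distribution among the exceedances settles down as the threshold grows. This is the proportional tails structure of Einmahl et al. [6].

**Assumption 5.** There are functions $\lambda_{j,\infty}$ with $\|\lambda_{j,y}-\lambda_{j,\infty}\|_\infty\le KS_j(y)^\rho$ for all $j$ and $y$.

### 4.1 Definition of the Estimator

Under Assumption 5, confounding multiplies the tail by a constant:

$$S_j(y)=\Theta\,\mathbb P(D=j,Y>y)\,\{1+O(S_j(y)^\rho)\},\qquad\Theta=\Big(\int\lambda_{j,\infty}g\Big)^{-1}\in[1,1/c].\tag{4}$$

The EVI therefore needs no weighting, although quantiles do; Uehara [16] makes a similar observation. The remaining task is to estimate $\Theta$. By Lemma 2(2), the fine-resolution weights have small means. They tolerate more tail bias and can be averaged over more observations.

If $a+b\ge\theta_0$, we keep the estimator of Theorem 2. Otherwise, put $M=n^{2/(1+2a+2b+b/\rho)}\ge n$ and let $N$ be the largest integer with $nd^N\le M$. Set

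$$k_0=k=\lfloor n^{2\theta_0}\rfloor,\qquad k_l=\Big\lfloor\frac{cn}{10}\Big(\frac{(nd^l)^{1+2a}}{n^2}\Big)^{1/(1+2\rho)}\Big\rfloor,\quad1\le l\le N.$$

Let $T_l$ index the $k_l$ largest outcomes of arm $j$ in $I_3$, and define

$$\widehat\Theta=\sum_{l=0}^N\frac1{k_l}\sum_{e\in T_l}W_l(X_e),\qquad\widehat p_i=\widehat\Theta\,\frac{(4-i)k'}{n'}.\tag{5}$$

We use these levels in (2) and (3), returning the default values if an arm has too few observations. The result is again location invariant.

### 4.2 Asymptotic Properties and Lower Bounds

**Theorem 3.** *Under Assumptions 1–3 and 5, the sequences*

$$n^{-\theta_0}\qquad\text{and}\qquad L_nn^{-\theta_0}+n^{-\theta_2}$$

*are lower bounds for the EVI and the QTE. If Assumption 4 also holds, the estimators of Section 4.1 attain them. Moreover, $\theta_2<\theta_0$ if and only if $(2+2\rho)s+(1+2\rho)t<\rho r$.*

**Remark 4.** In Lemma 2 of both [3] and [17], the error of the extrapolated quantile is governed by that of the EVI. Suppose that $\theta_2<\theta_0$ and $L_n\asymp\log n$. Then the minimax QTE error is polynomially larger than the minimax EVI error, and it carries no factor $L_n$. The proof shows that the lower bound $n^{-\theta_2}$ persists when both indices are known.

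## 5 Conclusion

We located the smoothness at which an unknown propensity score starts to slow down the estimation of extremal QTEs, and found the minimax rates in two tail models. Location invariance costs nothing in these rates.

Two questions remain. Below the threshold $s+t=r\theta_0$, our lower bounds hold for all $s$ and $t$, but we match them only under Assumption 4. Also, the estimators use $s$, $t$ and $\rho$. We have not studied adaptation, confidence intervals or finite-sample behaviour.

## A Proofs

We omit the arm index where possible and take $n$ sufficiently large.

### A.1 Piecewise Polynomial Approximation

Partition $[0,1]^r$ into $m$ equal cubes. Let $P$ be the $L^2$ projection onto the space $\mathcal V$ of piecewise polynomials of degree at most $\max(s,t)$. Its kernel is $O(m)$ and vanishes unless both arguments lie in the same cube. Hence $P$ is bounded on $L^\infty$ and acts on finite measures. Taylor's theorem gives

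$$\|\varphi-P\varphi\|_\infty\lesssim m^{-v/r}\|\varphi\|_{C^v},\qquad0\le v\le\max(s,t).\tag{A.1}$$

For a block $B$ of observations, put $\widehat f_B=|B|^{-1}\sum_{e\in B}\delta_{X_e}$ and $\widehat g_B=|B|^{-1}\sum_{e\in B}\mathbf 1\{D_e=j\}\delta_{X_e}$. These measures have mean densities $f$ and $g$, where $c^2\le g\le1/c$. The integral of $\varphi$ against either has variance $O(\|\varphi\|_2^2/|B|)$.

### A.2 Proof of Lemma 1

Take $m\asymp n/\log^3n$, and divide $I_1$ into $J=\lceil\log^2n\rceil$ blocks $B_i$ of comparable size. Define

$$W^{(0)}=0,\qquad W^{(i)}=W^{(i-1)}+cP\big(\widehat f_{B_i}-W^{(i-1)}\widehat g_{B_i}\big),\qquad W=W^{(J)}.$$

The operator $Tv=v-cP(gv)$ on $\mathcal V$ is self-adjoint, acts cube by cube, and has norm at most $1-c^3$. Let $W^*$ be the $L^2(g)$ projection of $1/\pi_j$ onto $\mathcal V$, so that $P(gW^*)=Pf$. Then

$$W^{(i)}-W^*=T(W^{(i-1)}-W^*)+\xi_i,$$

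where the $\xi_i$ are martingale differences satisfying

$$\mathbb E\langle\xi_i,v\rangle^2\lesssim\frac Jn\,\mathbb E\int\{1+(W^{(i-1)})^2\}v^2,\qquad v\in\mathcal V.\tag{A.2}$$

Summing over an orthonormal basis gives $\mathbb E\|\xi_i\|_2^2\lesssim(Jm/n)(1+\mathbb E\|W^{(i-1)}\|_2^2)$. Since $Jm/n\to0$ and $T$ is a strict contraction, induction gives $\max_i\mathbb E\|W^{(i)}\|_2^2\lesssim1$.

Let $\nu=\lambda g$. Equivalence of norms for polynomials on each cube yields $\|T^iP\nu\|_\infty\lesssim(1-c^3)^i$. By (A.2), the variable

$$\langle W-W^*,\nu\rangle=-\langle T^JW^*,\nu\rangle+\sum_{i=1}^J\langle\xi_i,T^{J-i}P\nu\rangle$$

has second moment $O(J/n)$. Finally, $\|1/\pi_j\|_{C^s}\lesssim1$, so orthogonality and (A.1) give

$$\Big|\int\lambda f-\int W^*\lambda g\Big|=\Big|\int(1/\pi_j-W^*)(\lambda-P\lambda)g\Big|\lesssim m^{-a-b}.\qquad\square$$

### A.3 Proof of Lemma 2

**Step 1: Reduction to products.** Use half of $I_1$ to form a histogram $\widetilde g$ of $g$ with order $\sqrt n$ equal cubes, clipped to $[c^2,1/c]$. By Bernstein's inequality and Hölder continuity, $\|\widetilde g-g\|_\infty\le n^{-\epsilon_1}$ with probability tending to one, for some fixed $\epsilon_1>0$. We condition on such a pilot. For a fixed integer $J_0\ge1/\epsilon_1$,

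$$\frac1{\pi_j}=\frac fg\Big\{1-\Big(1-\frac g{\widetilde g}\Big)^{J_0}\Big\}+O(n^{-1})=\sum_{J=1}^{J_0}(-1)^{J-1}\binom{J_0}{J}\frac{fg^{J-1}}{\widetilde g^{J}}+O(n^{-1}).$$

It suffices to construct weights for each summand and add them. We therefore consider $\int h\,g_0g_1\cdots g_J$, where $h$ is known and bounded, $g_0=\nu$, $g_1=f$, and $g_i=g$ for $i\ge2$. Let $\mu_1,\dots,\mu_J$ be the corresponding empirical measures from disjoint blocks of size $\asymp n$ in the other half of $I_1$. Put $\mu_0=\nu\,dx$.

**Step 2: Expansion by resolution.** Let $P_\ell$, $\ell\ge0$, be the projections for nested dyadic partitions with order $nd^\ell$ cubes. Put $P_{-1}=0$ and $R_\ell=P_\ell-P_{\ell-1}$.

Expand each factor as $g_i=\sum_{\ell_i}R_{\ell_i}g_i$. In each product, let $*$ be the first position carrying the largest index, and sum over that index. This gives

$$\int h\prod_{i=0}^Jg_i=\sum_{\mathbf p}\Lambda_{\mathbf p}(g_0,\dots,g_J),\qquad\Lambda_{\mathbf p}(\mu_0,\dots,\mu_J)=\int(I-P_{\bar\ell})\Big[h\prod_{i\ne*}R_{\ell_i}\mu_i\Big]d\mu_*.\tag{A.3}$$

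Here a *pattern* is $\mathbf p=(*,(\ell_i)_{i\ne*})$, and $\bar\ell$ is the largest of the numbers $\ell_i$ for $i<*$ and $\ell_i-1$ for $i>*$. The identity is a finite one for $P_{\ell'}g_i$ in place of $g_i$. It passes to the limit $\ell'\to\infty$ by the summable bound (A.5) below, which holds uniformly in $\ell'$.

For a pattern, define

$$U=\max_{i\ne*}\ell_i,\qquad V=\sum_{i\ne*}\ell_i-U,\qquad l(\mathbf p)=U+\lceil(1+\epsilon/3)V\rceil.$$

There are $O((V+1)^J)$ patterns with given $(U,V)$.

By multilinearity, for each $i$ we can write $\Lambda_{\mathbf p}=\int\varphi_{\mathbf p,i}\,d\mu_i$, where $\varphi_{\mathbf p,i}$ depends only on the other measures. We define

$$W_l=\sum_{\mathbf p:\,l(\mathbf p)=l}\varphi_{\mathbf p,0}.$$

This function does not depend on $\nu$. By independence, $\mathbb E\int\varphi_{\mathbf p,0}\nu=\Lambda_{\mathbf p}(g_0,\dots,g_J)$.

**Step 3: Second moments.** Let $\|\nu\|_\infty\le1$. We claim that

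$$\mathbb E\|\varphi_{\mathbf p,i}\|_2^2\lesssim d^{U+V}\quad\text{for every }i.\tag{A.4}$$

The kernel $K_\ell$ of $R_\ell$ satisfies $|K_\ell|\lesssim nd^\ell$ and $\int|K_\ell(x,y)|\,dy\lesssim1$. Hence $\mathbb E(R_\ell\mu_i(x))^2\lesssim d^\ell$. Together with independence, this proves (A.4) for $i=*$.

For $i\ne*$, put $\Psi=h\prod_{i'\ne i,*}R_{\ell_{i'}}\mu_{i'}$, so that

$$\varphi_{\mathbf p,i}(x)=\int(I-P_{\bar\ell})[K_{\ell_i}(x,\cdot)\Psi]\,d\mu_*.$$

Given $\Psi$, its mean is $\int K_{\ell_i}(x,\cdot)\Psi\,(I-P_{\bar\ell})g_*$. By Cauchy–Schwarz, the square of this mean is $\lesssim\int|K_{\ell_i}(x,\cdot)|\Psi^2$. Its conditional variance is

$$\lesssim n^{-1}\int K_{\ell_i}(x,\cdot)^2\Psi^2\lesssim d^{\ell_i}\int|K_{\ell_i}(x,\cdot)|\Psi^2.$$

Since $\mathbb E\Psi(y)^2\lesssim d^{U+V-\ell_i}$, (A.4) follows.

The Efron–Stein inequality over the $J$ blocks now gives $\operatorname{Var}\Lambda_{\mathbf p}\lesssim d^{U+V}/n$. At level $l$, the value of $V$ determines $U$, and $U+V\le l-\epsilon V/3$. Summing over $V$ by Minkowski's inequality proves part 1.

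**Step 4: Means.** Let $b'\in\{0,b\}$ and $\|\nu\|_{C^{rb'}}\le1$. Consider a pattern with $U\ge1$, and let $z+1$ be its number of nonzero indices.

By (A.1), a factor with index $\ell\ge1$ is $O((nd^\ell)^{-a})$, with $b'$ in place of $a$ at position $0$. Factors with index $0$ are bounded. Since $\bar\ell\ge U-1$, the factor $(I-P_{\bar\ell})g_*$ obeys the bound for index $U$. As $b'\le a$, the product of these bounds is largest when $b'$ goes with the finest resolution. Thus

$$|\Lambda_{\mathbf p}(g_0,\dots,g_J)|\lesssim(nd^U)^{-a-b'}\,n^{-az}d^{-aV}.\tag{A.5}$$

If $U\le N$, then $V\le zN$. Hence $d^V\le n^{(1-\epsilon)z}$ and $n^{-az}\le d^{-(1+\epsilon)aV}$. Using $a+b'\le2a$, we obtain

$$|\Lambda_{\mathbf p}(g_0,\dots,g_J)|\lesssim(nd^U)^{-a-b'}d^{-(2+\epsilon)aV}\lesssim(nd^{l(\mathbf p)})^{-a-b'}d^{-\epsilon aV/3}.\tag{A.6}$$

A pattern with $1\le l(\mathbf p)\le N$ has $1\le U\le N$, so summing (A.6) with $b'=0$ proves part 2.

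For part 3, take $b'=b$ and sum over the omitted patterns, those with $l(\mathbf p)>N$. Use (A.6) when $U\le N$ and (A.5) when $U>N$. Both sums are $O((nd^N)^{-a-b})$. $\square$

### A.4 Proof of Lemma 3

**Step 1: The thresholds.** Let $\bar S(y)=\mathbb P(D=j,Y>y)$. Assign to each unit the value $\bar S(Y)$ if $D=j$, and an independent uniform value on $(\mathbb P(D=j),1)$ otherwise. These values are uniform on $(0,1)$. The moments of uniform order statistics give

$$\bar S(y_i)=\frac{(4-i)k'}{n'}\{1+O_p(k^{-1/2})\}.\tag{A.7}$$

Also, $\bar S\le S\le\bar S/c$ and $p_i-p_{i+1}\ge\bar S(y_i)-\bar S(y_{i+1})$. With probability tending to one, therefore, $p_i\asymp k/n$ and both ratios $p_i/p_{i+1}$ lie in a fixed compact subset of $(1,\infty)$.

The whole sample has $9k'(1+o_p(1))$ outcomes of arm $j$ above $y_1$. Since $9k'\le 9k/10$ and $\widehat p_i/p_i\to1$, the default values are used with probability tending to zero.

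**Step 2: The index.** Almost surely $y_i=q(1-p_i)$. Assumption 1 gives

$$y_i=u+\sigma A^\gamma\,\widehat p_i^{-\gamma}\{1+O_p(e_n)\},\qquad\log\frac{y_3-y_2}{y_2-y_1}=\Gamma(\gamma)+O_p(e_n).$$

Put $x_i=-\log\widehat p_i$. The derivative $\Gamma'(\gamma)$ is the mean of the density proportional to $e^{\gamma x}$ on $[x_2,x_3]$, minus the corresponding mean on $[x_1,x_2]$. It is therefore at least $(x_3-x_2)/2$ for all $\gamma>0$. Hence $\widehat\gamma-\gamma=O_p(e_n)$.

**Step 3: The quantile.** It follows that

$$\frac{y_3-y_1}{(\widehat p_1/\widehat p_3)^{\widehat\gamma}-1}=\sigma p_1^{-\gamma}\{1+O_p(e_n)\},\qquad\Big(\frac{\widehat p_1}{\tau_n}\Big)^{\widehat\gamma}=\Big(\frac{p_1}{\tau_n}\Big)^\gamma\{1+O_p(L_ne_n+e_n')\}.$$

Since $p_1\ge\tau_n$ with probability tending to one, $\widehat Q=u+\sigma\tau_n^{-\gamma}\{1+O_p(L_ne_n+e_n')\}$. Comparison with $q(1-\tau_n)=u+\sigma\tau_n^{-\gamma}\{1+O(\tau_n^\rho)\}$ completes the proof. $\square$

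### A.5 Proof of Theorem 1

We begin with a construction used in all three theorems. Put $\gamma=\gamma_-$. Let $X$ be uniform, and let $Y(0)$ be independent of everything else with $q_0(1-p)=p^{-\gamma}$. Let $Y(1)$ be a continuous, strictly decreasing function of a variable $Z\in(0,1)$, where $Z\perp D\mid X$.

Take disjoint regions $\mathcal R_1,\dots,\mathcal R_N\subset[0,1]^r$. The region $\mathcal R_\ell$ has volume $v_\ell$ and consists of disjoint cubes of volume $1/m_\ell\le1/n$. Let $H_\ell\ge0$ be Lipschitz functions on $[0,1]$ that vanish at both endpoints, and put $h_\ell=H_\ell'$.

Fix a nonzero smooth function $\phi$ with $|\phi|\le1$, compactly supported in the open unit cube and odd under $x_1\mapsto1-x_1$. Let $\Phi$ be the sum of its rescaled copies on all the cubes, each multiplied by an independent fair sign. For a small constant $c_0>0$, set

$$\epsilon_\ell=c_0m_\ell^{-a},\qquad B_\ell=\Big(v_\ell\epsilon_\ell\int\frac{\phi^2}{1-\epsilon_\ell^2\phi^2}\Big)^{-1}\asymp\frac1{v_\ell\epsilon_\ell}.$$

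Under the *alternative prior*, for $x\in\mathcal R_\ell$,

$$\pi(x)=\frac{1+\epsilon_\ell\Phi(x)}2,\qquad f_{Z\mid X}(z\mid x)=1+\beta_\ell(x)h_\ell(z),\qquad\beta_\ell=-\frac{B_\ell\Phi\,\mathbf 1_{\mathcal R_\ell}}{1+\epsilon_\ell\Phi}.\tag{A.8}$$

Elsewhere we use the baseline, in which $\pi=1/2$ and $Z$ is uniform. On $\mathcal R_\ell$, the density of $(X,D,DZ)$ relative to the baseline is

$$1+\Phi(X)\{\epsilon_\ell(2D-1)-B_\ell Dh_\ell(Z)\}.\tag{A.9}$$

Under the *null prior*, we delete in each region whichever of the two terms in braces has the smaller baseline $L^2$ norm. That is, we replace $\epsilon_\ell$ or $B_\ell$ by zero in (A.8), leaving the other unchanged.

**Lemma A.1.** *There are constants $c_0,c_1>0$ such that, if*

$$\|h_\ell\|_\infty\le c_1v_\ell m_\ell^{-a-b}\ \text{ for all }\ell,\qquad n^2\sum_\ell\frac{\|h_\ell\|_2^2}{v_\ell m_\ell}\le c_1,\tag{A.10}$$

*then the following statements hold.*

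1. *For every choice of signs, the distribution function of $Z$ is $z$ under the null and $z+\sum_\ell H_\ell(z)$ under the alternative.*
2. *All these distributions satisfy Assumptions 2 and 3.*
3. *The two mixture laws of $(X_i,D_i,D_iZ_i)_{i\le n}$ are within total variation distance $1/4+o(1)$.*

*Proof.* The symmetry of $\phi$ gives $\int\beta_\ell=1$ under the alternative and $\int\beta_\ell=0$ under the null. This proves part 1.

Choose $c_0$ so small that $\epsilon_\ell\le1/4$ and $\|\pi\|_{C^s}\le2$. This is possible because a sum of bumps with disjoint supports has Hölder norm at most a constant times the largest individual norm. By (A.10), $B_\ell\|h_\ell\|_\infty\lesssim c_1m_\ell^{-b}$. For small $c_1$ this is at most $1/4$, so the conditional densities are at least $2/3$.

If $\{Y(1)>y\}=\{Z<w\}$, then

$$\lambda_{1,y}(x)=\frac{w+\sum_\ell\beta_\ell(x)H_\ell(w)}{\mathbb P(Z<w)}.\tag{A.11}$$

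The denominator is at least $w$, while $H_\ell(w)\le w\|h_\ell\|_\infty$ and $\|\beta_\ell\|_{C^t}\lesssim B_\ell m_\ell^b$. Hence $\|\lambda_{1,y}\|_{C^t}\le1+O(c_1)\le2$. This proves part 2.

For part 3, first take a Poisson sample size with mean $2n$. The data in different cubes are then independent under both mixtures. On a cube of $\mathcal R_\ell$, the baseline intensity $\mu$ has mass $|\mu|=2n/m_\ell\le2$.

Write the density (A.9) on this cube as $1\pm(\psi_1+\psi_2)$, where $\psi_1$ is the term kept under the null. The two functions have zero integrals and are orthogonal in $L^2(\mu)$, since $\int h_\ell=0$. Their squared norms $\iota_1\ge\iota_2$ are bounded, and

$$\iota_1\iota_2\lesssim\frac{n^2\epsilon_\ell^2B_\ell^2\|h_\ell\|_2^2}{m_\ell^2}\lesssim\frac{n^2\|h_\ell\|_2^2}{v_\ell^2m_\ell^2}.$$

The mixture likelihood ratio for a perturbation $\psi$ is $\mathcal L_\psi=\frac12\{\prod(1+\psi)+\prod(1-\psi)\}$, with products over the $\#$ points in the cube. We have $\mathcal L_{\psi_1}\ge2^{-\#}$. Under the baseline, the Poisson product formula gives

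$$\mathbb E[2^\#\mathcal L_\psi\mathcal L_{\psi'}]=e^{|\mu|}\cosh(2\langle\psi,\psi'\rangle_\mu).$$

The $\chi^2$ divergence on the cube is therefore at most

$$\mathbb E[2^\#(\mathcal L_{\psi_1+\psi_2}-\mathcal L_{\psi_1})^2]=e^{|\mu|}\{\cosh(2\iota_1+2\iota_2)-\cosh(2\iota_1)\}\lesssim\iota_1\iota_2.$$

There are $v_\ell m_\ell$ cubes in $\mathcal R_\ell$, so these divergences sum to $O(c_1)$. The overall divergence is at most $e^{O(c_1)}-1$, which gives total variation at most $1/4$ for small $c_1$. With probability tending to one there are at least $n$ points, and keeping $n$ of them at random recovers the original experiments. $\square$

We now prove Theorem 1. For part 1, put $\alpha=4k/n$ and $\eta=c_2\delta_n(k)$, where $c_2>0$ is a small constant. Define

$$G(z)=\begin{cases}z(\alpha/z)^\eta,&0<z\le\alpha,\\ z,&\alpha<z\le1,\end{cases}\qquad H(z)=G(z)-z.$$

Steps 1 and 2 construct priors under which $Z$ is uniform and has distribution function $G$, respectively. The resulting mixture laws are within total variation distance $1/4+o(1)$.

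**Step 1: The case $\kappa\le2(a+b)$.** Here $\eta\asymp c_2k^{-1/2}$. Take $\pi=1/2$ and $Z$ independent of $X$ under both hypotheses. The $\chi^2$ divergence for one observation is at most

$$\int_0^1(H')^2=\frac{\alpha\eta^2}{1-2\eta}\lesssim\frac{c_2^2}n,$$

which suffices for small $c_2$.

**Step 2: The case $\kappa>2(a+b)$.** Put $m=(nk)^{1/(1+2a+2b)}$. Then $\eta\asymp c_2m^{-a-b}$, and $m/n$ grows polynomially. For $1\le\ell\le N=\lceil3\log n\rceil$, set

$$m_\ell=m\,\ell^{-3/(a+b)},\qquad H_\ell(z)=H(z)\big(1-|\log(\alpha/z)-\ell+1|\big)_+.$$

All $m_\ell$ exceed $n$. Obtain $\mathcal R_\ell$ by packing cubes into disjoint slabs of width $1/(2\ell^2)$, so that $v_\ell\asymp\ell^{-2}$.

The function $H_\ell$ is supported in $[\alpha e^{-\ell},\alpha e^{2-\ell}]$. Since $\eta N\to0$, both $H(z)/z$ and $|H'(z)|$ are $O(\eta\ell)$ there. Consequently,

$$\|h_\ell\|_\infty\lesssim\eta\ell\asymp c_2v_\ell m_\ell^{-a-b},\qquad 
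n^2\sum_\ell\frac{\|h_\ell\|_2^2}{v_\ell m_\ell}\lesssim\frac{nk\eta^2}m\sum_{\ell\ge1}\ell^{4+3/(a+b)}e^{-\ell}\lesssim c_2^2.$$

Thus Lemma A.1 applies for small $c_2$.

The triangular factors, taken over all $\ell\ge1$, sum to one on $(0,\alpha]$. Hence $H_\infty=H-\sum_{\ell\le N}H_\ell$ is nonnegative and vanishes above $\alpha e^{1-N}=O(n^{-3})$. Its derivative is $O(\eta N)$ on $[\alpha e^{-N},\alpha e^{1-N}]$ and positive below this interval.

Add $H_\infty'$ to every conditional density of $Z$ under the alternative. The densities stay positive, and the marginal distribution function becomes exactly $G$. The sample law changes in total variation by at most $n\int|H_\infty'|=O(n^{-2})$. In (A.11), $H_\infty(w)\ge0$ is added to both numerator and denominator, so the bound on $\|\lambda_{1,y}\|_{C^t}$ persists.

**Step 3: Separation.** Put $\gamma'=\gamma/(1-\eta)\le\gamma_+$. Set $Y(1)=Z^{-\gamma}$ under the null, and

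$$Y(1)=\alpha^{\gamma'-\gamma}G(Z)^{-\gamma'}$$

under the alternative. Both are exactly Pareto, and the two maps agree on $\{Z\le\alpha\}$.

Under every distribution considered, $\mathbb P(D=1,Z\le\alpha)=\alpha/2=2k/n$. With probability tending to one, the $k$ largest treated outcomes thus have $Z\le\alpha$. The data available to a $k$-tail estimator therefore have mixture laws within total variation distance $1/4+o(1)$.

The two values of $\gamma_1$ differ by $\gamma'-\gamma\asymp\eta$. The QTE is zero under the null. Since $\log(\alpha/\tau_n)\asymp L_n$, under the alternative it equals

$$\tau_n^{-\gamma}\{(\alpha/\tau_n)^{\gamma'-\gamma}-1\}\gtrsim\tau_n^{-\gamma}\eta L_n.$$

When $\eta L_n\to0$, we have $\omega_n\le2\tau_n^{-\gamma}$ under both priors. An estimator with error below half the separation identifies the prior, and every test errs with probability at least $3/8-o(1)$ under one of them. This proves part 1.

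**Step 4: The upper bound.** Given $W$, the ratio $\widehat S(y)/S(y)$ has mean $\int W\lambda_yg$ and variance $O(\|W\|_2^2/(nS(y)))$. Also, $\int\lambda_yf=1$. For $S(y)\asymp k/n$, therefore,

$$\mathbb E\Big(\frac{\widehat S(y)}{S(y)}-1\Big)^2\lesssim\frac{\mathbb E\|W\|_2^2}k+\mathbb E\Big(\int W\lambda_yg-\int\lambda_yf\Big)^2.$$

If $\kappa<2(a+b)$, Lemma 1 bounds this by $O(1/k)$. Otherwise, Assumption 4 gives $\|\lambda_yg\|_{C^t}\lesssim1$, and $d^N\le n^\kappa$. Lemma 2 then gives the bound

$$O\big(d^N/k+(nd^N)^{-2(a+b)}\big)=O(\delta_n(k)^2).$$

The thresholds are independent of $I_1$ and $I_3$, and they satisfy (A.7). Hence $\widehat p_i/p_i=1+O_p(\delta_n(k))$, and Lemma 3 with $A=1$ proves part 2. $\square$

### A.6 Proof of Theorem 2

Take $\kappa=1-\theta/\rho\in(0,1)$, so that $(k/n)^\rho\asymp n^{-\theta}$. The first term of $\delta_n(k)$ is $O(n^{-\theta})$ because $\theta\le\theta_0$, and the second because $\theta\le\theta_1$. One of these inequalities is an equality, so $\delta_n(k)\asymp n^{-\theta}$. Direct rearrangement shows that $\theta_1-\theta_0$ has the sign of $a+b-\theta_0$.

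Part 2 now follows from Theorem 1. In particular, $a+b>\theta_0$ gives $\kappa=2\theta_0<2(a+b)$.

For part 1, use the priors from Steps 1 and 2 of Section A.5, but set $Y(1)=Z^{-\gamma}$ under both. The full samples then have mixture laws within total variation distance $1/4+o(1)$.

It remains to check Assumption 1 under the alternative. For $p\le\alpha$ we have $q_1(1-p)=\sigma_1p^{-\gamma'}$, where $\sigma_1=\alpha^{\gamma'-\gamma}$. For $p>\alpha$, concavity gives

$$0\le\frac{q_1(1-p)}{\sigma_1p^{-\gamma'}}-1=(p/\alpha)^{\gamma'-\gamma}-1\le\frac{\gamma'-\gamma}\rho\,(p/\alpha)^\rho\le Kp^\rho,$$

because $\gamma'-\gamma\lesssim c_2\alpha^\rho$ and $c_2$ is small. The separation is the same as in Step 3 of Section A.5. $\square$

### A.7 Proof of Theorem 3

The last assertion follows by rearranging $\theta_2<\theta_0$.

**Step 1: The classical term.** Use the two distributions from Step 1 of Section A.5 with $k=\lfloor n^{2\theta_0}\rfloor$, $\eta=c_2k^{-1/2}$ and $Y(1)=Z^{-\gamma}$. That construction does not involve $s$ or $t$. It satisfies Assumption 5 because $\lambda_{j,y}\equiv1$, and Assumption 1 by the calculation in Section A.6. This gives the lower bounds $n^{-\theta_0}$ and $L_nn^{-\theta_0}$.

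**Step 2: The confounding term.** We may assume $\theta_2<\theta_0$. Since $\theta_1\le\theta_2$, this implies $a+b<\theta_0$, and hence $M=n^{2/(1+2a+2b+b/\rho)}\ge n$. Apply Lemma A.1 with one region, $v_1\asymp1$, $m_1=M$, and

$$\alpha=\tfrac12M^{-b/\rho},\qquad\eta=c_2M^{-a-b}=c_2n^{-\theta_2},\qquad H_1(z)=\eta\min\{z,(2\alpha-z)_+\}.$$

Condition (A.10) holds for small $c_2$, since $\|h_1\|_\infty=\eta$ and $n^2\eta^2\alpha/M=c_2^2/2$. Set $Y(1)=Z^{-\gamma}$ under both priors.

The function (A.11) does not depend on $w$ for $w\le\alpha$. For all $w$, it differs from one by $O(B_1\eta+\eta)=O(c_2\alpha^\rho)$. Since $S_1(y)\ge w$, Assumption 5 holds under both priors.

Under the null, $q_1(1-p)=p^{-\gamma}$. Under the alternative, $q_1(1-p)=(1+\eta)^\gamma p^{-\gamma}$ for $p\le\alpha$. For larger $p$, this formula has relative error $O(\eta)=O(c_2p^\rho)$, so Assumption 1 holds.

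Both indices equal $\gamma$ under both priors, and the QTEs differ by order $\eta\omega_n$. The testing argument gives the lower bound $n^{-\theta_2}$. Choosing for each $n$ the construction with the larger separation gives the lower bound $L_nn^{-\theta_0}+n^{-\theta_2}$.

**Step 3: Estimation of $\Theta$.** If $a+b\ge\theta_0$, the upper bounds follow from Theorem 2. Assume therefore that $a+b<\theta_0$. Then $a<\rho$ and $n\le M\le n^{2/(1+2a)}$, so Lemma 2 applies.

Let $\nu_y=\lambda_yg/\int\lambda_yg$, including the case $y=\infty$. For finite $y$, this is the density of $X$ given $D=j$ and $Y>y$. The denominator is at least $c$, and Hölder balls are closed under uniform limits. Hence

$$\|\nu_y-\nu_\infty\|_\infty\lesssim S(y)^\rho,\qquad\|\nu_\infty\|_{C^t}\lesssim1,\qquad\int\nu_\infty/\pi_j=\Theta.$$

Condition on the number of units of arm $j$ in $I_3$. It exceeds $cn/5$ with probability tending to one, whereas $1\le k_l\le cn/10$.

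Fix $l$, and let $y$ be the $(k_l+1)$-th largest outcome of these units. Given $y$, the covariates in $T_l$, listed in random order, are independent with density $\nu_y$. Moments of uniform order statistics give $\mathbb E S(y)^\rho\lesssim(k_l/n)^\rho$. The $l$-th summand $\widehat\Theta_l$ of (5) satisfies

$$\widehat\Theta_l-\int(\mathbb EW_l)\nu_\infty=\Big(\widehat\Theta_l-\int W_l\nu_y\Big)+\int(W_l-\mathbb EW_l)\nu_y+\int(\mathbb EW_l)(\nu_y-\nu_\infty).$$

The weight $W_l$ is independent of $I_3$. By Lemma 2(1), the first two terms have expected absolute value $O((d^l/k_l)^{1/2})$.

For $l=0$, the third term has expected absolute value $O((k/n)^\rho)$, so the total is $O(n^{-\theta_0})$. For $l\ge1$, Lemma 2(2) and the choice of $k_l$ bound the total by a constant times

$$(d^l/k_l)^{1/2}+(nd^l)^{-a}(k_l/n)^\rho\asymp\big\{(nd^l)^{\rho-a}n^{-2\rho}\big\}^{1/(1+2\rho)}.$$

Since $\rho>a$, these bounds increase geometrically in $l$. Their sum is at most a constant times

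$$\{M^{\rho-a}n^{-2\rho}\}^{1/(1+2\rho)}=M^{-a-b}=n^{-\theta_2}.$$

By Lemma 2(3), the truncation error is also $O(n^{-\theta_2})$. Therefore $\widehat\Theta-\Theta=O_p(n^{-\theta_0}+n^{-\theta_2})$.

**Step 4: Conclusion.** Equations (4), (5) and (A.7) give

$$\widehat p_i/p_i=(\widehat\Theta/\Theta)\{1+O_p(n^{-\theta_0})\}.$$

Lemma 3, applied with $A=\widehat\Theta/\Theta$, $e_n=n^{-\theta_0}$ and $e_n'=n^{-\theta_0}+n^{-\theta_2}$, yields both upper bounds. $\square$
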